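# Traffic Guarantees for Distributed Reachability Queries under Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reachability query on a fragmented graph can be answered from one partial answer per site, whose size is quadratic in the number $k$ of the site's boundary nodes. This paper asks how much a site must send to keep its partial answer current when its fragment changes. A single edge deletion can expose $\Omega(k^2)$ new bits. We show that one message of $\tilde O(k)$ bits per update nevertheless suffices for reachability and bounded reachability, and that $\tilde O(kr^2)$ bits suffice for a regular expression of size $r$. The hidden factors are polylogarithmic in $k$, $r$ and the length bound, and are *independent of the size of the fragment*. (1) For update sequences that do not depend on the site's random choices, we give polynomial-time protocols that never err and meet these bounds at each update with high probability. (2) With unrestricted local computation, deterministic protocols meet them at every update. (3) The bounds are optimal up to polylogarithmic factors, and we determine the amortized traffic up to a constant factor.

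## 1. INTRODUCTION

Fan, Wang and Wu [7] showed how to answer reachability queries on a graph whose fragments are held at different sites. Each site reports which of its boundary nodes reach which, and a coordinator joins the reports. A site is contacted once, and if it has $k$ boundary nodes it sends $O(k^2)$ values, however large its fragment is. They gave similar algorithms for paths of length at most $l$ and for paths matching a regular expression. They named the combination with incremental computation as future work.

Suppose then that the query stays fixed while the fragments change. After an update the affected site sends one message, from which the coordinator must learn the new partial answer. *How long must this message be?* Forwarding the update does not help, since the coordinator does not have the fragment. Sending the change in the partial answer can be as expensive as starting over.

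**Example 1:** Let $k=2p$. A fragment has boundary nodes $a_1,\dots,a_p,b_1,\dots,b_p$, paths $a_i\to x\to x'\to b_j$ for all $i,j$, and an arbitrary set $E_0$ of edges $(a_i,b_j)$. Its partial answer does not depend on $E_0$. After the edge $(x,x')$ is deleted, the partial answer determines $E_0$. So if messages depend only on the updates and partial answers seen so far, this deletion costs $k^2/4$ bits for some $E_0$, under any encoding. □

A site must therefore send information before it is needed. Its fragment may be far too large to send, and it does not know which part future updates will expose. We show that a nearly linear rate is enough.

**Contributions.** An update may change *all* the edges at one node. The table gives our bounds in bits per update, where $r$ is the size of the regular expression.

| query | randomized, polynomial time | deterministic, worst case | amortized |
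|---|---|---|---|
| reachability | $O(k\log^5k)$ | $O(k\log^2k)$ | $\Theta(k)$ |
| bounded | $O(k\log^2(kl)\log l)$ | $O(k\log^2k\log l)$ | $\Theta(k\log l)$ |
| regular | $O(kr^2\log^5(kr))$ | $O(kr^2\log^2k)$ | $\Theta(kr^2)$ |

(1) The first column of bounds is proved in Sections 3–5. These protocols never err. For oblivious update sequences, the bounds hold at each update with high probability and in expectation. The coordinator merely edits a small graph and searches it.

(2) The same method maintains the exact distances among $k$ terminals of a weighted $n$-node digraph in a graph on $O(k)$ nodes. Each oblivious update causes $O(k\log^2n)$ edge changes with high probability (Section 4).

(3) The other upper bounds use unrestricted local computation (Section 6). The worst-case bounds follow from a general theorem: when updates can be undone, a bound on the *number* of possible answer sequences yields a bound on *every* message.

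(4) The lower bounds hold even for single-edge updates and a coordinator that knows the initial fragment (Section 7).

**Related Work.** We group earlier work as follows.

*Distributed and incremental queries.* Partial evaluation has been extended to sets of sources and targets [9]. Fan, Hu and Tian [6] bound the computation needed for incremental graph queries, and Foerster et al. [8] count rounds in networks with changing input. We know of no earlier study of the traffic needed to maintain the partial answers of [7].

*Algebraic methods.* The best previous bounds that we can derive come from Sankowski's dynamic matrix inverse [16, 17]. An update changes the inverse by a matrix of constant rank, whose restriction to the boundary is short to describe. This gives $O(k\log n)$ bits for reachability in an $n$-node fragment, with a small probability of error. For bounded reachability it gives $O(kl)$ field elements, which is no better than resending when $l\ge k$. We remove the error and the dependence on $n$, and replace the factor $l$ by a polylogarithm.

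*Dynamic vertex sparsifiers.* Distance sparsifiers that change little per update are known for undirected graphs with approximate distances [5, 10, 13]. Reachability emulators are used in dynamic algorithms for planar digraphs [11]. Our summaries are exact and apply to all digraphs. However, we optimize their number of changes and not the site's running time.

*Techniques.* Keeping stored paths uncongested, and treating congested nodes separately, comes from worst-case dynamic shortest paths [1, 14]. The tolls in Section 4 are those of online routing [3]. We also use randomized rounding [15], rounding of increments [2], dyadic blocks [4], and the standard device of making updated nodes terminals (see [5]). The new step is to let hubs create requests and requests create hubs, at rates that make the process die out. The halving step in Section 6 resembles the fingerprint argument of [12]. Relating channel rates to the number of trajectories is familiar in networked control [18].

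## 2. DISTRIBUTED GRAPHS AND UPDATES

### 2.1 Fragments and Updates

We follow [7]. A directed node-labeled graph is divided into fragments. A fragment holds its own nodes, their outgoing edges, and a *virtual node* for each foreign head of such an edge. Its *boundary* consists of its virtual nodes, its nodes with an edge from another fragment, and the query nodes $s,t$ if they are local.

We consider one site, whose boundary never has more than $k\ge2$ nodes. Each boundary node occupies one of $k$ *slots*. The coordinator knows which slots of different sites denote the same node. This is part of the fragment graph of [7], and we do not count its upkeep.

An *update at node $x$* may insert or delete $x$, and may change its label, its slot and any of its incident edges. A change to an edge between fragments is an update at both sites.

For each slot we add a *source* with an edge to the slot's occupant, and a *sink* with an edge from it. These $2k$ nodes are the *ports*, and the result is a *$k$-graph*. We treat absent nodes as isolated. Thus an update changes only edges incident with one non-port node. We write $F_T$ for the graph after $T$ updates.

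### 2.2 Partial Answers and Protocols

For reachability, the *partial answer* says which sources reach which sinks. For bounded reachability with bound $l\ge2$, it lists the source-to-sink distances that are at most $\ell=l+2$. Regular reachability is treated in Section 5. The partial answers of all sites determine the answer to the query [7].

In a *protocol*, the site sends one self-delimiting message initially and one after each update, and receives nothing. After each message the coordinator must output the correct partial answer. An update sequence is *oblivious* if it is independent of the site's random choices. Since outputs are always correct, this includes updates chosen after seeing the outputs.

A *summary* is a graph, with edge lengths if needed, that contains the ports and has the same partial answer as the current $k$-graph. An *edit* inserts or deletes one of its edges. *Polynomial time* means expected time polynomial in $k$, $r$, $\log l$ and the largest size of the fragment during the last $O(k)$ updates. Throughout, $c\ge2$ is an arbitrary constant.

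We use the Chernoff bound $\Pr[Z>2\mu]\le e^{-\mu/3}$ for a sum $Z$ of independent indicators with mean at most $\mu$. By coupling, it also holds for $m$ indicators that each have conditional probability at most $\mu/m$ given the past.

## 3. INCREMENTAL REACHABILITY

The main result of this section is the following.

**Theorem 1:** *Under oblivious updates, a site can maintain a summary for reachability on $O(k)$ nodes in polynomial time per update. The summary is always correct. Each update causes $O(k\log^4k)$ edits, and hence $O(k\log^5k)$ bits of traffic, with probability at least $1-k^{-c}$ and in expectation. The initial message has $O(k^2\log k)$ bits.* □

We first give a framework that also serves for distances (Section 3.1). We then supply its one missing component, a router (Section 3.2).

### 3.1 Hubs and Witnesses

Let $K=8k$. The router will fix integers $b\ge1$ and $C\ge6Kb$. Put $\tau=\lfloor K^2/(12C)\rfloor$, and assume for now that $\tau\ge1$.

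A *run* starts from the current graph and handles the next $3\tau$ updates. It keeps a growing set $H$ of *hubs* and a queue of *requests*, which are ordered pairs of distinct hubs. A pair $(u,v)$ may have one *witness*, a path from $u$ to $v$ in the current graph. The run's *table* has an edge $(u,v)$ for each pair with a witness. For distances, this edge has the length of the witness. Witnesses are never transmitted.

To *serve* a request, the router may assign, replace or drop witnesses, making at most $\gamma$ edits to the table. It also outputs a nonnegative vector $z$ on the nodes with
$$\|z\|_1\le 1/(8K).$$
The run proceeds as follows.

> **Start.** Let $H$ be the set of ports. Queue all pairs of hubs and call Drain.
>
> **Update at $x$.** Add $x$ to $H$. Queue every pair that has $x$ as an end or whose witness contains $x$, and discard the witnesses of these pairs. Call Drain.
>
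> **Drain.** While the queue is nonempty:
> 1. Remove a request and serve it, obtaining $z$.
> 2. *Draw* at most one node, choosing each $w$ with probability $z_w$.
> 3. If the drawn node is not in $H$, add it and queue all pairs that have it as an end.

The run *aborts* if it is about to exceed $K$ hubs, or $4C$ services for one update. Start serves each pair at most once. So a run has at most $K^2+12C\tau\le2K^2$ services.

We will use the following observation.

(∗) *Suppose the queue is empty, and $\rho$ is a path of the current graph between distinct hubs $u,v$ with no hub as an inner node. Then $\rho$ has existed ever since the latest request for $(u,v)$ was served.*

Indeed, the inner nodes of $\rho$ have not been updated in this run, and an update at $u$ or $v$ would have queued a later request.

For the analysis, fix a shortest path for each time in the run and each source–sink pair that the partial answer reports as connected at that time. These *reference paths* do not depend on the random choices. Since $3\tau\le K/24$, there are at most $K^3$ of them. We require two properties of the router, until the run ends or aborts.

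**(A)** When a node $x$ is updated, it is an inner node of at most $C$ witnesses.

**(B)** After each Drain, any two consecutive hubs on a reference path for the current time have a witness. For distances, this witness is no longer than the segment between them.

**Lemma 2:** *Suppose that a run violates* (A) *or* (B) *with probability at most $\varepsilon$. Then the site can maintain a summary on $O(k)$ nodes such that each update causes $O(\gamma C)$ edits, except with probability $3(\varepsilon+Ke^{-b})$.* □

**Proof.** *Aborts are rare.* Under (A), an update begins with at most $C+2K\le2C$ requests, and each draw adds at most $2K$ more. If its first $4C$ services yield at most $C/K$ draws, then it has at most $4C$ requests in all. The expected number of these draws is at most $C/(2K)$. So the exception has probability at most $e^{-C/(6K)}\le e^{-b}$.

The whole run makes more than $K/2$ draws with probability at most $e^{-K/12}$. This is at most $e^{-b}$, because $K^2\ge12C\ge72Kb$. Otherwise $|H|\le2k+3\tau+K/2<K$.

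Call a run *good* if it satisfies (A) and (B) and does not abort. We have excluded at most $3\tau+1\le K$ events, so a run is good except with probability $\varepsilon+Ke^{-b}$. In a good run an update causes at most $2C+4\gamma C$ table edits.

*Overlapping runs.* Start run $j$ at time $j\tau$, for every $j\ge0$. Number its hubs in order of creation, so that its table has $K^2$ positions. The run *exposes* these positions at an even pace during its first $\tau$ updates, and hides them again during its last $\tau$ updates. This affects $\lceil K^2/\tau\rceil=O(C)$ positions per update. Run $0$ is fully exposed from the start. A run that aborts is hidden at once.

Let $D$ be the union of the exposed edges of all runs, where different runs share only the ports. Every edge of $D$ stands for a path of the current graph, so $D$ can only miss a connection or overestimate a distance. For each source–sink pair on which $D$ is wrong, the site adds a direct *patch* edge with the right value. The result is always a summary on $O(k)$ nodes.

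Update $T$ is handled by at most three runs, and one of them is fully exposed at both times $T-1$ and $T$. Suppose all of them are good. By (B) there are no patch edges at either time, so the update causes $O(\gamma C)$ edits.

Finally, if $\tau=0$ then $k^2=O(C)$, and patch edges alone suffice. □

No update causes more than $O(k^2)$ edits. Hence a failure probability of at most $k^{-2}$ also gives the bound in expectation.

**Example 2:** In Example 1, suppose that $E_0$ omits more than $C$ pairs and that $x$ is about to be updated. If neither $x$ nor $x'$ were a hub, (B) would force more than $C$ witnesses through $x$, contrary to (A). So a good run has found the bottleneck before it fails. □

### 3.2 A Router for Reachability

For a vector $y\ge0$ on the nodes, the *toll* $y(\rho)$ of a path is the sum of $y$ over its inner nodes. We start with a consequence of linear programming duality.

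**Lemma 3:** *Given a digraph, a list of $m$ pairs of distinct nodes and $\lambda\ge1$, one can compute in polynomial time a vector $y\ge0$ with $\|y\|_1\le m/\lambda$ and a division of the pairs into* routed *and* cut *pairs, such that:*

*(a) every path joining a cut pair has toll at least $1$;*

*(b) each routed pair has a distribution on simple paths joining it, and if one path is sampled per routed pair, every node is an inner node of at most $\lambda$ of them in expectation;*

*(c) if $m=1$ and the pair is joined by a path, then it is routed.* □

**Proof.** Compute a maximum multicommodity flow in which each pair sends at most one unit and at most $\lambda$ units pass through each node as an inner node. The dual program minimizes $\sum_i\alpha_i+\lambda\|y\|_1$ over $\alpha,y\ge0$, subject to $\alpha_i+y(\rho)\ge1$ for all paths $\rho$ of pair $i$. The optimum is at most $m$, so $\|y\|_1\le m/\lambda$. Call a pair routed if it sends a full unit. Then (b) and (c) hold. Every other pair has $\alpha_i=0$ by complementary slackness, which gives (a). □

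Applying Lemma 3 once per batch of requests would let the loads of the batches add up. We therefore reroute older requests in batches of doubling size, and release the tolls gradually. Set
$$h=\lfloor\log_2(2K^2)\rfloor+1,\quad b=\lceil(c+6)\ln K\rceil,\quad \lambda=8Kbh,\quad C=10h\lambda.$$

Number the requests of a run in the order of service. For $0\le j<h$, a *block of level $j$* is an interval $\{a2^j+1,\dots,(a+1)2^j\}$ with $a\ge0$ an integer. A request becomes *void* when its pair is queued again. From then on it is inactive and has no witness.

> **Serving request $i$.**
> 1. Declare request $i$ *active*.
> 2. For each block $I$ that ends at $i$, in increasing order of level, apply Lemma 3 to the active requests of $I$ in the current graph. Store the resulting vector as $y^I$. Give each routed request a new, independently sampled witness. Each cut request becomes inactive, but keeps its witness if it has one.
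> 3. For each level $j$, if request $i-2^{j+1}$ was cut at level $j$ and is not void, drop its witness.
> 4. Output $z=b\sum_j2^{-j}y^{I_j}$. Here $I_j$ is the level-$j$ block just before the one containing $i$; the term is omitted if there is none.

Since $\|y^{I_j}\|_1\le2^j/\lambda$, we have $\|z\|_1\le bh/\lambda=1/(8K)$. Replacing a witness does not change the table, and only request $i$ can gain a table edge. So we may take $\gamma=h+1$.

**Property (A).** There are at most $4K^2$ blocks and at most $K$ nodes updated in the run. These nodes are fixed in advance. For each block and each such node, the probability that more than $2\lambda$ of the block's samples have it as an inner node is at most $e^{-\lambda/3}\le e^{-b}$. Suppose that this never happens.

Consider a witness sampled for request $i$ at level $j$. Unless the request becomes void or the run ends first, it is processed at level $j+1$ before service $i+2^{j+1}$. There the witness is either replaced, or scheduled to be dropped at service $i+2^{j+2}$. (For $j=h-1$ the run ends first.) Thus the surviving witnesses of level $j$ belong to the last $2^{j+2}$ requests, and these meet at most five blocks of level $j$. An updated node is therefore an inner node of at most $5\cdot2\lambda\cdot h=C$ witnesses.

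**Property (B).** Fix a request number $i$ and a reference path $\pi$. Say that they *fail* if all of the following occur:

- request $i$, for a pair $(u,v)$, is cut in some block $I$, of level $j$ say;
- $u$ precedes $v$ on $\pi$, and the segment $\pi[u,v]$ is a path of the graph at that moment;
- the next $2^j$ services take place and draw no inner node of this segment.

A request is cut at most once. Condition on the history up to that moment. By Lemma 3(a), the segment has toll at least $1$ under $y^I$. Each of the next $2^j$ services then draws one of its inner nodes with conditional probability at least $b2^{-j}$. So $i$ and $\pi$ fail with probability at most $e^{-b}$. There are at most $2K^5$ choices of $i$ and $\pi$. Suppose that none fails.

Let $u,v$ be consecutive hubs on a current reference path $\pi$, and let $i$ be the latest request for $(u,v)$. By (∗), the segment $\pi[u,v]$ has existed since service $i$. By Lemma 3(c), the request received a witness at level $0$. As it is not void, it can have lost its witness only at service $i+2^{j+1}$, after being cut at level $j$. But by then the block following its level-$j$ block was complete. An inner node of the segment would have been drawn and made a hub, a contradiction.

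**Complexity.** We have shown that $\varepsilon\le(4K^3+2K^5)e^{-b}$. Since $K\ge8$, the failure probability in Lemma 2 is at most $K^6e^{-b}\le K^{-c}$. The number of edits is $O(\gamma C)=O(k\log^4k)$. An edit names two of $O(k)$ nodes and so takes $O(\log k)$ bits. Each update requires polynomially many linear programs and graph searches. This proves Theorem 1.

## 4. INCREMENTAL BOUNDED REACHABILITY QUERIES

We next maintain exact distances up to $l$. The framework stays the same, and only the router changes.

**Theorem 4:** *Under oblivious updates, a site can maintain a summary for bounded reachability on $O(k)$ nodes in polynomial time per update. The summary is always correct. Each update causes $O(k\log(kl)\log l)$ edits, of $O(\log(kl))$ bits each, with probability at least $1-(kl)^{-c}$ and in expectation. The initial message has $O(k^2\log(kl))$ bits.* □

Recall that $\ell=l+2$, and set
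$$b=\lceil(c+6)\ln(K\ell)\rceil,\qquad \eta=\frac1{16Kb},\qquad C=\lceil1+32Kb\ln(\ell+1)\rceil.$$
The router keeps one toll vector $y$, which is zero at the start of the run and only increases.

> **Serving $(u,v)$.** Among the paths from $u$ to $v$ with at most $\ell$ edges and toll at most $1$, choose a shortest one, $\rho$. If there is none, output $z=0$. Otherwise make $\rho$ the witness. For each inner node $w$ of $\rho$, increase $y_w$ by $\eta(y_w+1/\ell)$. Output $b$ times the vector of increases.

The path $\rho$ is simple. It is found by the Bellman–Ford recurrence for the least toll attainable with a given number of edges. The increases sum to at most $2\eta$, so $\|z\|_1\le1/(8K)$. Also $\gamma=1$.

**Property (A).** After $w$ has been an inner node of $m$ witnesses, $y_w+1/\ell=(1+\eta)^m/\ell$. It can be used again only if $y_w\le1$. This requires
$$m\le\frac{\ln(\ell+1)}{\ln(1+\eta)}\le32Kb\ln(\ell+1).$$
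Hence (A) always holds.

**Property (B).** Fix a set $U$ of nodes, and write $y(U)=\sum_{w\in U}y_w$. Let $M=e^{b\,y(U)}$ as long as no node of $U$ has been drawn, and $M=0$ afterwards. A service and its draw multiply $M$, in expectation, by $e^{z(U)}(1-z(U))\le1$. Thus $M$ is a nonnegative supermartingale that starts at $1$. By the maximal inequality, the probability that $y(U)$ ever exceeds $1$ while no node of $U$ has been drawn is at most $e^{-b}$.

Apply this to the sets of inner nodes of all segments of reference paths. There are at most $K^3\ell^2$ such sets. Except with probability $K^3\ell^2e^{-b}$, every segment with no inner hub has toll at most $1$ at all times.

Now let $u,v$ be consecutive hubs on a current reference path. By (∗), their segment existed when their latest request was served. Its toll was then at most $1$, so the router chose a witness no longer than the segment. That witness is still in place, since discarding it would have queued a later request.

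**Complexity.** Lemma 2 gives $O(C)$ edits, except with probability $3(K^3\ell^2+K)e^{-b}\le(K\ell)^{-c}$. The tolls are rationals of polynomial bit length. This proves Theorem 4.

The same router handles edge lengths.

**Corollary 5:** *Let a digraph on $n$ nodes, with nonnegative rational edge lengths and $k$ fixed terminals, undergo oblivious updates. In polynomial time per update, one can maintain a weighted digraph on $O(k)$ nodes with exactly the same distances between terminals. Each update causes $O(k\log^2n)$ edits with probability at least $1-n^{-c}$.* □

**Proof.** Attach ports to the terminals by edges of length zero, and let $\ell=n+1$. Take simple shortest paths as reference paths. Let the router choose a simple path of least length among those whose inner nodes satisfy $\sum_w\lfloor\ell y_w\rfloor\le\ell$. It can be found by Dijkstra's algorithm on pairs (node, rounded toll spent), followed by removal of cycles. Every simple path of toll at most $1$ is eligible, and every eligible simple path has toll at most $2$. So the analysis above holds with $\eta=1/(24Kb)$ and $C=\lceil1+48Kb\ln(2\ell+1)\rceil$. Finally, identify the two ports of each terminal in the summary. Every edge still stands for a path of the same length, so no distance becomes too small. □

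## 5. INCREMENTAL REGULAR REACHABILITY QUERIES

A regular reachability query asks for a path from $s$ to $t$, not necessarily simple, whose inner labels spell a word matching $R$. Let $r$ be the size of $R$.

**Theorem 6:** *Under oblivious updates, the partial answer of a regular reachability query can be maintained without error in polynomial time per update. Each update costs $O(kr^2\log^5(kr))$ bits with probability at least $1-(kr)^{-c}$ and in expectation. The initial message has $O(k^2r^2\log(kr))$ bits.* □

Take an automaton without $\epsilon$-moves, with $r'=O(r)$ states, that skips one letter and then accepts the words matching $R$. The *product graph* has an edge from $(v,q)$ to $(w,q')$ when $(v,w)$ is an edge and the automaton can move from $q$ to $q'$ on the label of $v$. The query holds iff $s$, paired with the initial state, reaches $t$, paired with some final state.

The product is fragmented along with the graph. Giving a slot to each pair (slot, state) turns our site's product fragment into a $kr'$-graph. Its partial answer for reachability is the partial answer of the regular query.

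An update at $x$ changes only edges incident with the $r'$ nodes $(x,q)$. We carry it out as $r'$ updates of the product and send all the resulting edits in one message. Theorem 1, applied with $c+2$ in place of $c$, and a union bound prove Theorem 6.

## 6. DETERMINISTIC PROTOCOLS

We now remove randomness and the assumption of obliviousness. No bound on local computation is claimed in this section.

**Theorem 7:** *Let $\beta$ be $1$ for reachability, $\log l$ for bounded reachability, and $r^2$ for regular reachability. There are deterministic protocols with an initial message of $O(\beta k^2)$ bits that send, respectively,*

*(a) $O(\beta k\log^2k)$ bits at every update; and*

*(b) $O(\beta k(k+N))$ bits in total over any $N$ updates.* □

Part (a) follows from a statement that does not mention graphs. A *reversible system* is a set of states with a symmetric and reflexive adjacency relation, together with an output $o(F)$ for each state $F$. Fragments form such a system, since an update can be undone or can change nothing. The *trace* of a walk $F_0,\dots,F_m$ is the word $o(F_1)\cdots o(F_m)$.

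**Theorem 8:** *Let $h\ge1$. Suppose that the walks of $5\cdot2^h$ steps in a reversible system have at most $2^B$ distinct traces. Then a deterministic protocol reports the current output along any walk, with $O(B+h)$ bits initially and $O(h^2B/2^h+h)$ bits at every step.* □

Reversibility is needed. A system that can jump once to any of $2^B$ absorbing states with distinct outputs has few traces, yet the jump costs $B$ bits.

**Books.** A *tour at $F$* is a walk that starts and ends at $F$. A *book of length $m$* is a finite set of words of length $m$. It *covers* $F$ if it contains the trace of every $m$-step tour at $F$. In particular, a book of length $1$ that covers $F$ contains $o(F)$. We use two operations on books.

*Trimming.* Let $\mathcal B$ have length $m+2d$ and cover $F$. Delete the first $d$ and last $d$ letters of each word. The resulting book is no larger, and it covers every state $F'$ within $d$ steps of $F$. To see this, walk from $F$ to $F'$ in exactly $d$ steps, follow a tour at $F'$, and walk back. Trimming needs no communication.

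*Halving.* Let $\mathcal B$ have length $2m$ and cover $F$. We find a book of length $m$ and size at most $\sqrt{|\mathcal B|}$ that covers $F$. For a word $w$ of length $m$, let $\mathcal B_w=\{w':ww'\in\mathcal B\}$.

- Suppose that the trace $w$ of some $m$-step tour at $F$ has $|\mathcal B_w|\le\sqrt{|\mathcal B|}$. Take $\mathcal B_w$. It covers $F$, because two tours can be concatenated.
- Otherwise take $\{w:|\mathcal B_w|>\sqrt{|\mathcal B|}\}$. It covers $F$ and has fewer than $\sqrt{|\mathcal B|}$ words.

Given $\mathcal B$, the new book is one of at most $|\mathcal B|+1$ possibilities.

**Proof of Theorem 8.** For $0\le i\le h$, let $\tau_i=\lceil2^i/h\rceil$ and $d_i=2(\tau_i-1)$. Put $m_0=1$ and $m_i=2m_{i-1}+2d_i$. Then
$$\frac{m_h}{2^h}=1+\sum_{i=1}^h\frac{2d_i}{2^i}<5.$$

A book of *level $i$* will have length $m_i$ and at most $2^{B2^{i-h}}$ words. The level-$h$ book consists of all traces of length $m_h$. It is known to both parties and covers every state.

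At time $T$ the site treats the levels $i=h-1,\dots,0$ in turn. If $\tau_i$ divides $T$, it makes a new level-$i$ book as follows. It takes the newest level-$(i+1)$ book whose transmission is complete by the end of message $T$, trims it by $d_{i+1}$, and halves it for the current state $F_T$. The description of the result has at most $B2^{i+1-h}+2$ bits. It is sent in $\tau_i$ equal pieces, in messages $T,\dots,T+\tau_i-1$. At time $0$, all descriptions are sent at once, which takes $O(B+h)$ bits.

At any time, the newest fully transmitted book of a level $i<h$ was made at most $2\tau_i-2=d_i$ steps earlier. By induction it covers the state at which it was made, so after trimming it covers the current state. This is what halving requires. The schedule is fixed, so the coordinator can reconstruct each book once its description has arrived.

Since $\tau_0=1$, at every time both parties hold a level-$0$ book that covers the current state. The site names $o(F_T)$ in it with at most $B/2^h+1$ bits. Each of the $h$ levels adds at most
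$$\frac{B2^{i+1-h}+2}{\tau_i}+1\le\frac{2hB}{2^h}+3$$
bits to a message. □

**Counting traces.** Consider $m$ updates of an arbitrary $k$-graph, and let $X$ be the set of updated nodes. A *version* is a port or a node of $X$, together with a maximal time interval during which it is not updated. There are at most $2k+2m$ versions.

Take versions of two distinct nodes whose intervals overlap. The paths from the first node to the second with no inner node in $X$ are the same throughout the overlap. For each such pair, record whether one of these paths exists. For bounded reachability, record the least length if it is at most $\ell$. Also record which updates occur at the same node; there are at most $m^m$ patterns.

Every simple source–sink path splits at its nodes in $X$ into paths of this kind. So the records determine all the partial answers. For regular queries, apply the same count to $mr'$ updates of a $kr'$-graph. In all three cases there are at most $2^B$ traces, with
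$$B=O(\beta(k+m)^2).$$

**Proof of Theorem 7.** The initial partial answer has $O(\beta k^2)$ bits. For (a), apply Theorem 8 with $h=\lceil\log_2k\rceil$, so that $B=O(\beta k^2)$.

For (b), divide the updates into groups of $m=k$. Let $\nu(\sigma)$ be the number of traces of length $m$ with prefix $\sigma$. After outputs $\sigma$ within a group, encode the next output $a$ with $\lceil\log_2(\nu(\sigma)/\nu(\sigma a))\rceil$ bits. Such a prefix-free code exists by Kraft's inequality. The lengths telescope to at most $B+m=O(\beta k^2)$ bits per group. □

## 7. LOWER BOUNDS

We finally show that the factor $\beta k$ cannot be reduced.

**Theorem 9:** *Let $k\ge2$ and $l\ge4$, and let $\beta$ be as in Theorem 7. For regular reachability, consider a suitable expression of size $O(r)$ over two letters. For each query class there is a fragment such that, for every even $N$, every protocol sends $\Omega(\beta kN)$ bits in expectation on some sequence of $N$ single-edge updates. This holds even if the coordinator knows the initial fragment and the site's random choices.* □

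**Proof.** The boundary consists of a node $u$ and virtual nodes $v_1,\dots,v_{k-1}$. Let $W$ be a set of nonempty words. For each $j$ and each $w\in W$, create a separate path whose nodes spell $w$, followed by an edge to $v_j$. For each tuple $\alpha=(A_1,\dots,A_{k-1})$ of subsets of $W$, create a node $x_\alpha$. For every $j$, give it edges to the first nodes of the paths to $v_j$ that spell words of $A_j$. We count the number $M$ of distinct partial answers obtained by inserting one edge $(u,x_\alpha)$.

*Reachability.* With $|W|=1$ we get $M=2^{k-1}$.

*Bounded reachability.* Let $W$ have one word of each length $1,\dots,l-2$. The distances from $u$ to the nodes $v_j$ can be set independently to any of $3,\dots,l$. So $M\ge(l-2)^{k-1}$.

*Regular reachability.* Let $R=\mathsf a^{r+2}\mathsf b\,\mathsf a^{r+1}$ and $W=\{\mathsf a^i\mathsf b\,\mathsf a^{i'}:1\le i,i'\le r\}$. Label $u$, all $x_\alpha$ and all $v_j$ with $\mathsf a$. Consider a second fragment that leads from $s$ to $u$ through $r-i$ nodes labeled $\mathsf a$, and from $v_j$ to $t$ through $r-i'$ such nodes. The query then holds iff $\mathsf a^i\mathsf b\,\mathsf a^{i'}\in A_j$. So distinct tuples have distinct partial answers, and $M=2^{(k-1)r^2}$.

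In each case $\log M=\Omega(\beta k)$. Choose $M$ edges with distinct partial answers. Insert a uniformly random one and delete it again, independently $N/2$ times. For fixed random choices of the protocol, the $M^{N/2}$ possible sequences must yield distinct transcripts, and these are prefix-free. Their average length is therefore at least $(N/2)\log_2M$. □

**Remark.** This fragment has exponential size, which is legitimate against guarantees that are independent of fragment size. If an update may change all edges at a node, one node can replace all the $x_\alpha$. The fragment then has size polynomial in $k$, $l$ and $r$.

## 8. CONCLUSION

The partial answers of [7] can be kept current with one message per update, at a cost nearly linear in the boundary size and independent of the fragment size. For all three query classes, we have determined the amortized traffic up to a constant factor and the worst-case traffic up to a factor of $O(\log^2k)$.

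Two questions remain. We do not know whether a protocol can be deterministic, run in polynomial time and have nearly linear traffic all at once. Nor do we know whether the factor $\log^2k$ in Theorem 7(a) can be removed.
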